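# Langevin Monte Carlo is slowest between smooth and nonsmooth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterji, Diakonikolas, Jordan and Bartlett showed that Langevin Monte Carlo (LMC), with a Gaussian perturbation of its gradient queries, mixes in polynomial time for composite log-concave targets with $\alpha$-Hölder gradients. We determine the optimal total variation mixing time of their algorithm, up to logarithmic factors, jointly in the dimension $d$, the accuracy $\varepsilon$ and the exponent $\alpha$. It is $\sqrt d/\varepsilon$ both for smooth potentials ($\alpha=1$) and for nonsmooth ones ($\alpha=0$). For every $\alpha$ in between, it is polynomially larger at high accuracy. The lower bound comes from a log-concave distribution, built from random balls, that is far from every Gaussian convolution. It holds for every step size, perturbation radius and initial distribution. The last iterate of unperturbed LMC attains it.

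## 1 Introduction

Consider the problem of sampling from $\pi\propto e^{-\bar U}$ on $\mathbb R^d$, where $\bar U=U+\psi$. Here $\psi$ is smooth and strongly convex, and $U$ is convex with $\alpha$-Hölder subgradients for some $\alpha\in[0,1]$. For this problem, Chatterji et al. (2020) introduced Perturbed Langevin Monte Carlo:

$$y_{k+1}=y_k-\eta\nabla\bar U(y_k+\mu\omega_k)+\sqrt{2\eta}\,\xi_k,\tag{P-LMC}$$

where $\omega_k,\xi_k$ are independent standard Gaussian vectors. The choice $\mu=0$ gives standard LMC.

They proved mixing times of $\widetilde O(d^{(5-3\alpha)/2}/\varepsilon^{4/(1+\alpha)})$ in 2-Wasserstein distance and $\widetilde O(d^{5-3\alpha}/\varepsilon^{(7+\alpha)/(1+\alpha)})$ in total variation. They conjectured that the second bound can be lowered to the first, and left open whether the perturbation is needed. We ask:

> *How many iterations does P-LMC need in total variation when its parameters are chosen optimally?*

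**Main Theorem (Informal).** *Treat the Hölder, smoothness and strong convexity constants as fixed. The worst-case total variation mixing time of optimally tuned P-LMC is $\widetilde\Theta(\mathcal R)$, where*

$$\mathcal R=\frac{\sqrt d}{\varepsilon}+\min\left\{\frac{d^{\frac{1+\alpha}{2}}}{\varepsilon},\ \Big(\frac{d^{\alpha}}{\varepsilon^2}\Big)^{\frac{1+\alpha}{1+3\alpha}}\right\}.$$

*This rate is attained with $\mu=0$.*

Theorems 3.5 and 4.4 give the precise statements. For $\alpha\in\{0,1\}$ the rate is $\sqrt d/\varepsilon$. In particular, the bound $d^5/\varepsilon^7$ for nonsmooth potentials improves to $\sqrt d/\varepsilon$ and no further. For $0<\alpha<1$ there are three regimes:

| Accuracy | Mixing time |
|---|---|
| $\varepsilon\ge d^{-1/2-\alpha}$ | $\sqrt d/\varepsilon$ |
| $d^{-(1+\alpha)^2/(2-2\alpha)}\le\varepsilon\le d^{-1/2-\alpha}$ | $(d^\alpha/\varepsilon^2)^{(1+\alpha)/(1+3\alpha)}$ |
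| $\varepsilon\le d^{-(1+\alpha)^2/(2-2\alpha)}$ | $d^{(1+\alpha)/2}/\varepsilon$ |

Thus unperturbed LMC beats the conjectured rate, and the perturbation saves at most logarithmic factors in the worst case. The rate is not monotone in $\alpha$ because two effects compete. A larger $\alpha$ allows $U$ more total curvature across the bulk of $\pi$, while a smaller $\alpha$ allows that curvature to concentrate in sharper creases.

The lower bound rests on the fact that each iteration ends by adding Gaussian noise of variance $2\eta$. We construct a target that no such convolution approximates unless $\eta=\widetilde O(1/\mathcal R)$. Its potential has creases along random spheres in blocks of $n$ coordinates, and the three regimes correspond to the best choice of $n$.

For the upper bound, we show that the error made in one step of LMC decays like $1/j$ over the next $j$ steps of a nearby regular chain. The $1/\eta$ steps in a unit of time then cost only logarithmically more than one step.

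### 1.1 Related work

For nonsmooth convex potentials, Durmus et al. (2019) bound the Kullback–Leibler error of an average of the laws of the iterates. Lehec (2023) and Fruehwirth and Habring (2024) give Wasserstein bounds for the last iterate. For Hölder gradients, Erdogdu and Hosseinzadeh (2021) and Chewi et al. (2025) obtain total variation bounds that scale as $\varepsilon^{-2/\alpha}$. The accuracy dependence in these results is $\varepsilon^{-2}$ or worse.

The closest upper bounds are in Wasserstein distance. Pedrotti and Whalley (2026) prove $\widetilde O(\sqrt d/\varepsilon)$ for smooth, strongly convex potentials. Like them, we compare LMC with the stationary diffusion and exploit its reversibility. Xin and Zhang (2026) prove $\widetilde O(d/\varepsilon)$ for $\alpha=0$, using proximal maps and bounds on the average curvature. Weak errors of the Euler scheme with irregular drift, in fixed dimension and over a fixed time, are studied by Bencheikh and Jourdain (2020) and Holland (2022).

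Among lower bounds, Altschuler and Talwar (2023) treat the convergence of LMC to its own biased limit, and the bias $\eta\sqrt d$ on Gaussian targets is well known (Wibisono, 2018). Chewi et al. (2021) and Lee et al. (2021) use cosine perturbations of a Gaussian against Metropolis-adjusted LMC, and we borrow that example in Section 3.1. Our main construction is closer in spirit to the random polytopes of Nazarov (2003). We know of no earlier lower bound for this class that exceeds the Gaussian one by a polynomial factor.

Our bounds concern unadjusted algorithms. Samplers with a rejection step can have polylogarithmic dependence on $1/\varepsilon$ (Fan et al., 2023).

### 1.2 Outline

Section 2 fixes the setting. Section 3 proves the lower bound and Section 4 the matching upper bound. Section 5 discusses what remains open. The longer proofs of lemmas are in the appendices.

## 2 Preliminaries

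We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $Z,Z'$ for independent standard Gaussian vectors. We rescale space so that the smoothness constant of $\psi$ is one. Fix $L>0$ and $\lambda\in(0,1)$. A potential $\bar U=U+\psi$ is *admissible* if:

- **(A1)** $U$ is convex, and all its subgradients satisfy $|\nabla U(x)-\nabla U(y)|\le L|x-y|^\alpha$, where $0^0=1$.
- **(A2)** $\psi$ is $\lambda$-strongly convex and $1$-smooth.
- **(A3)** The minimizer $x^*$ of $\bar U$ satisfies $|x^*|\le\sqrt d$.

The algorithm may use any measurable choice of subgradients, and $p_k$ denotes the law of $y_k$.

**Constants and rates.** The positive constants $c,C,C_i,\varepsilon_0$ depend only on $L$ and $\lambda$. Throughout, $d\ge1$, $\alpha\in[0,1]$ and $0<\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ sufficiently small. Set

$$\ell=\log\frac d\varepsilon,\qquad N=\min\Big\{d,\ (d^\alpha/\varepsilon^2)^{\frac{1-\alpha}{1+3\alpha}}\Big\},\qquad \mathcal S=\frac{\sqrt{Nd^\alpha}}{\varepsilon}.$$

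Then $\mathcal R=\sqrt d/\varepsilon+\mathcal S$. Since $N^{1+3\alpha}\le(d^\alpha/\varepsilon^2)^{1-\alpha}$, we have

$$N\le\mathcal S,\qquad N^{1+\alpha}\le\mathcal S^{1-\alpha}.\tag{2.1}$$

**Distances between measures.** For a signed measure $\nu$, let $\nu f=\int f\,d\nu$ and $\|\nu\|_1=\sup_{|f|\le1}\nu f$. For probability measures, $\|p-q\|_{\rm TV}=\frac12\|p-q\|_1$.

**Gaussian convolutions.** We call $\pi$ *$\sigma$-separated* if

$$\|\pi-\nu*\mathcal N(0,\sigma^2I)\|_{\rm TV}\ge2\varepsilon\quad\text{for every probability measure }\nu.$$

This property is preserved when $\pi$ is translated or $\sigma$ is increased.

## 3 Lower bounds for composite potentials

We look for a target that is $\sigma$-separated with $\sigma$ as small as possible. The following lemma reduces this task to a single block of coordinates.

**Lemma 3.1.** *Let $\pi=\pi_1^{\otimes r}\otimes\pi'$, where $\pi_1$ is a distribution on $\mathbb R^n$ and $\pi'$ is a distribution on the remaining $d-nr\ge0$ coordinates. Suppose that $\phi:\mathbb R^n\to[-1,1]$ satisfies*

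$$\pi_1\phi\ge16\varepsilon/\sqrt r,\qquad \sup_z|\mathbb E\phi(z+\sigma Z)|\le(\varepsilon/d)^2.$$

*Then $\pi$ is $\sigma$-separated.*

*Proof.* Scale $\phi$ down so that the first inequality is an equality. Write $x^{(j)}$ for the $j$th block and let

$$\Phi(x)=\operatorname{Im}\prod_{j=1}^r\big(1+i\phi(x^{(j)})/\sqrt r\big).$$

Then $|\Phi|\le\sqrt e$ and $\pi\Phi=\operatorname{Im}(1+16i\varepsilon/r)^r\ge8\varepsilon$. The blocks are also independent under $\mathcal N(z,\sigma^2I)$, so

$$|\mathbb E\Phi(z+\sigma Z)|\le\exp\big(\sqrt r(\varepsilon/d)^2\big)-1\le\varepsilon.$$

Integrating over $z\sim\nu$ shows that the total variation distance is at least $7\varepsilon/(2\sqrt e)\ge2\varepsilon$. ∎

### 3.1 First attempt: Oscillations in single coordinates

**Lemma 3.2.** *Some potential satisfying (A1)–(A2) has a $\sigma$-separated target with $\sigma^2=C\ell\varepsilon/\sqrt d$.*

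*Proof.* Set $\delta=64\varepsilon/\sqrt d$, $k^2=(1-\lambda)/(2\delta)$ and $\phi(t)=\cos kt$. Take $U=0$ and

$$\psi(x)=\sum_{j=1}^d\Big(\frac{1+\lambda}{4}x_j^2-\delta\phi(x_j)\Big),$$

which satisfies (A2). Under any centered Gaussian, $\phi$ has nonnegative mean and $\phi^2$ has mean at least $1/2$. Since $\phi e^{\delta\phi}\ge\phi+\delta e^{-\delta}\phi^2$, we get $\pi_1\phi\ge\delta e^{-2\delta}/2\ge\delta/4$.

For $\sigma^2=4\ell/k^2$ we also have $|\mathbb E\phi(z+\sigma Z)|\le e^{-2\ell}$. Apply Lemma 3.1 with $r=d$. ∎

This accounts for the term $\sqrt d/\varepsilon$. Convexity prevents a cosine from doing better, because an oscillation of unit size on scale $\sigma$ has negative curvature of order $1/\sigma^2$.

### 3.2 Creases on random spheres

A ball of radius $n\sigma$ in $\mathbb R^n$ has most of its volume within $O(\sigma)$ of its boundary. Place on it a paraboloid cap with slope $1/\sigma$ at the rim. A typical point of the ball then sees a crease of unit size on scale $\sigma$, although the negative curvature of the cap is only $1/(n\sigma^2)$. The next lemma, proved in Appendix B, makes this gain of a factor $n$ precise.

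**Lemma 3.3.** *Let $\kappa$ exceed a sufficiently large absolute constant, and put $\rho=1/(100\kappa^2)$. Let $n\ge\rho^{-2}$ be an integer, let $0<\sigma^2\le1/n$, and put $s^2=\sigma^2/(1+\sigma^2)$. There is a $C^1$ function $w:\mathbb R^n\to[0,\infty)$, vanishing outside $B(0,4\sqrt n)$, with the following properties.*

*(i) $|\nabla w|\le1/s$, the gradient $\nabla w$ is $1/(\rho s^2)$-Lipschitz, and $w+|x|^2/(ns^2)$ is convex.*

*(ii) Let $\rho^{-1}e^{-\kappa^2/2}\le\delta\le\rho$ and $\pi_1\propto e^{-|x|^2/2-\delta w}$. Then some $\phi:\mathbb R^n\to[-1,1]$ satisfies*

$$\pi_1\phi\ge\delta\rho^2,\qquad\sup_z|\mathbb E\phi(z+\sigma Z)|\le e^{-\kappa^2/4}.$$

We can now build the hard target.

**Theorem 3.4.** *There is an admissible potential, minimized at the origin, whose target is $\sigma$-separated whenever $\sigma^2\ge C\ell^6/\mathcal R$.*

*Proof.* It suffices to satisfy (A1)–(A2), since we may translate the minimizer to the origin. Let $\Lambda=C_0\ell^3$ with $C_0$ large. If $N<\Lambda^3$ or $\mathcal S\le\sqrt d/\varepsilon$, then $\mathcal R\le2\Lambda^{3/2}\sqrt d/\varepsilon$ and Lemma 3.2 proves the claim. So assume that $N\ge\Lambda^3$ and $\mathcal R\le2\mathcal S$.

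*Parameters.* Set

$$n=\lfloor N/\Lambda^2\rfloor,\qquad r=\lfloor d/n\rfloor,\qquad\sigma^2=\Lambda^2/\mathcal S,\qquad\kappa^2=8\ell.$$

Then $\rho=1/(800\ell)$ and $n\ge N/(2\Lambda^2)\ge\Lambda/2\ge\rho^{-2}$. By (2.1) and the definition of $\mathcal S$,

$$n\sigma^2\le1,\qquad n^{\frac{1+\alpha}2}\sigma^{1-\alpha}\le1,\qquad\sigma^2\sqrt{nd^\alpha}\ge\Lambda\varepsilon/\sqrt2.\tag{3.1}$$

Take $w$ from Lemma 3.3, and define

$$\delta=\frac{16\varepsilon}{\rho^2\sqrt r},\qquad a=\frac{2\delta}{ns^2},\qquad\vartheta=\frac a\rho\,d^{\frac{1-\alpha}2}.$$

Using $r\ge d/(2n)$, $s^2\ge\sigma^2/2$ and (3.1), we get

$$\vartheta\le\frac{64\sqrt2\,\varepsilon}{\rho^3\sigma^2\sqrt{nd^\alpha}}\le\frac{128}{\rho^3\Lambda}\le\min\{L/11,\,1-\lambda\},$$

provided $C_0$ is large enough. In particular, $\delta\le a\le\rho\vartheta\le\rho$. Also $\delta\ge\rho^{-1}(\varepsilon/d)^4=\rho^{-1}e^{-\kappa^2/2}$, so Lemma 3.3(ii) applies.

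*The potential.* Let $h$ be the convex function on $\mathbb R^n$ whose gradient is the projection onto $B(0,5\sqrt n)$, with $h(0)=0$. Define

$$W(x)=\delta\sum_{j=1}^rw(x^{(j)}),\qquad H(x)=a\sum_{j=1}^rh(x^{(j)}),$$

$$U=W+H,\qquad\psi=\tfrac12|x|^2-H.$$

Since $H$ is convex and $a$-smooth with $a\le1-\lambda$, (A2) holds.

Inside $B(0,5\sqrt n)$, the function $\delta w+ah$ equals $\delta(w+|x|^2/(ns^2))$. Outside $B(0,4\sqrt n)$, it equals $ah$. It is therefore locally convex everywhere, so $U$ is convex.

An $A$-Lipschitz map whose increments are bounded by $D$ is $\alpha$-Hölder with constant $A^\alpha D^{1-\alpha}$. For $\nabla H$, this constant is at most $a^\alpha(10a\sqrt d)^{1-\alpha}\le10\vartheta$. For $\nabla W$, it is at most

$$\Big(\frac{\delta}{\rho s^2}\Big)^\alpha\Big(\frac{2\delta\sqrt{d/n}}{s}\Big)^{1-\alpha}\le\vartheta\,n^{\frac{1+\alpha}2}s^{1-\alpha}\le\vartheta.$$

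As $11\vartheta\le L$, (A1) holds.

*Separation.* We have $\bar U=|x|^2/2+W$, so $\pi=\pi_1^{\otimes r}\otimes\mathcal N(0,I_{d-nr})$. Moreover, $\delta\rho^2=16\varepsilon/\sqrt r$ and $e^{-\kappa^2/4}=(\varepsilon/d)^2$. By Lemmas 3.3(ii) and 3.1, $\pi$ is $\sigma$-separated, and $\sigma^2\le2\Lambda^2/\mathcal R$. ∎

**Theorem 3.5.** *Fix any $\eta>0$, $\mu\ge0$, initial law $p_0$ and integer $K$. Suppose that (P-LMC) satisfies $\|p_K-\pi\|_{\rm TV}\le\varepsilon$ for every admissible potential minimized at the origin. Then*

$$K\ge c\,\mathcal R/\ell^6.$$

*Proof.* Consider the admissible potentials $|x|^2/2$ and $|x|^2/2+\frac L2h_1(x_1)$, where $h_1'$ is the projection onto $[-1,1]$. Their targets are at a positive total variation distance that depends only on $L$. Their gradients differ by at most $L/2$. By the chain rule, conditioning on the perturbations, the Kullback–Leibler divergence between the two output laws is at most $K\eta L^2/16$. Pinsker's inequality gives $K\eta\ge c$.

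In particular $K\ge1$, so $p_K$ is a convolution with $\mathcal N(0,2\eta I)$. Theorem 3.4 then forces $2\eta<C\ell^6/\mathcal R$. ∎

**Remark 3.6.** The restriction on the step size does not depend on how the drift is computed. It applies to mini-batched Gaussian smoothing, derivative-free gradient estimates, Moreau–Yosida smoothing, and averages of the laws $p_1,\dots,p_K$. It holds even if the drift and the initial law are chosen with full knowledge of the target.

## 4 A matching upper bound without perturbation

Let $b=-\nabla\bar U$ and $M=L+1$, and let $Q$ be the transition kernel of (P-LMC) with $\mu=0$. Define

$$D=d^{\frac{1+\alpha}2},\qquad\Omega=\sqrt{\eta d}+\min\big\{\sqrt\eta\,D,\ (\eta D)^{\frac\alpha{1+\alpha}}\big\},\qquad\mathcal E(\eta)=\sqrt\eta\,\Omega.$$

Substituting $\eta=1/\mathcal R$ gives $\mathcal E(1/\mathcal R)\le2\varepsilon$. Every exponent of $\eta$ in $\mathcal E$ is at least $1/2$, so

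$$\mathcal E\big(1/(\Gamma\mathcal R)\big)\le2\varepsilon/\sqrt\Gamma\qquad\text{for all }\Gamma\ge1.\tag{4.1}$$

Call the potential *regular* if $U$ and $\psi$ are $C^\infty$ and each of their derivatives of order at least two is bounded. No estimate below depends on those bounds. For a regular potential, let $X_t$ be the stationary, reversible diffusion

$$dX_t=b(X_t)\,dt+\sqrt2\,d\mathbf B_t,\qquad X_0\sim\pi.$$

The three lemmas of this section are proved in Appendix C.

**Lemma 4.1.** *For a regular potential satisfying (A1)–(A2) and for $0\le t\le\eta$, we have $\mathbb E|b(X_t)-b(X_0)|\le C\Omega$.*

We compare $Q$ with a chain whose drift is Lipschitz. Since $|b(x)-b(y)|\le M\max\{1,|x-y|\}$, the restriction of $b$ to a maximal set of points at mutual distance at least one is $M$-Lipschitz. Extend this restriction by Kirszbraun's theorem and mollify it at radius one. The result is a smooth $M$-Lipschitz vector field $\tilde b$ with $|b-\tilde b|\le3M$. Let $\tilde Q$ be the LMC kernel with drift $\tilde b$.

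**Lemma 4.2.** *Consider a regular potential satisfying (A1)–(A2). Let $\eta\le c/\sqrt d$, and let $j\ge0$ satisfy $(j+1)\eta M\le1$. Then, for every finite signed measure $\nu$,*

$$\|(\pi Q-\pi)\tilde Q^j\|_1\le\frac{C\mathcal E(\eta)\sqrt{\log(1/\eta)}}{j+1},\qquad\|\nu(Q-\tilde Q)\tilde Q^j\|_1\le C\sqrt{\frac{\eta}{j+1}}\,\|\nu\|_1.$$

**Lemma 4.3.** *For an admissible potential, if $\eta\le c$ and $K\eta\ge C_1\ell^2$, then $\|\delta_0Q^K-\pi Q^K\|_{\rm TV}\le\varepsilon/2$.*

**Theorem 4.4.** *For every admissible potential, every $\eta\le c/\sqrt d$ and every $K$,*

$$\|\pi Q^K-\pi\|_{\rm TV}\le C(1+K\eta)\,\mathcal E(\eta)\log^{3/2}(1/\eta).\tag{4.2}$$

*Moreover, let $y_0=0$, $\mu=0$, $\eta=1/(C_2\ell^7\mathcal R)$ and $K=\lceil C_1\ell^2/\eta\rceil$. Then $K\le C\ell^9\mathcal R$ and $\|p_K-\pi\|_{\rm TV}\le\varepsilon$.*

*Proof.* First take a regular potential satisfying (A1)–(A2), and put $\nu_k=\pi Q^k-\pi$. Unrolling the recursion $\nu_{k+1}=\nu_k\tilde Q+\nu_k(Q-\tilde Q)+\nu_1$ gives

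$$\nu_k=\sum_{j=0}^{k-1}\nu_1\tilde Q^j+\sum_{j=0}^{k-1}\nu_{k-1-j}(Q-\tilde Q)\tilde Q^j.$$

For $k\eta M\le1$, Lemma 4.2 therefore yields

$$\|\nu_k\|_1\le C\mathcal E(\eta)\log^{3/2}(1/\eta)+C\sqrt{k\eta}\,\max_{j<k}\|\nu_j\|_1.$$

When $k\eta$ is below a small constant, the coefficient of the maximum is at most $1/2$. By induction, $\|\nu_k\|_1\le C\mathcal E(\eta)\log^{3/2}(1/\eta)$ in that range. The identity $\nu_{k+j}=\nu_kQ^j+\nu_j$ shows that $\|\nu_k\|_1$ is subadditive, and (4.2) follows.

For a general potential, convolve $U$ and $\psi$ with an even, smooth, compactly supported mollifier. This preserves (A1)–(A2) and gives a regular potential. As the radius tends to zero, the target densities converge pointwise and the gradients converge almost everywhere. So the joint densities of $(y_0,\dots,y_K)$, started from the respective targets, converge almost everywhere. By Scheffé's lemma, (4.2) passes to the limit.

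For the stated $\eta$ and $K$, (4.1) bounds the right side of (4.2) by

$$\frac{C\ell^2(\ell+\log C_2)^{3/2}}{\sqrt{C_2\ell^7}}\,\varepsilon.$$

This is at most $\varepsilon/2$ when $C_2$ is large. Lemma 4.3 and the triangle inequality finish the proof. ∎

## 5 Discussion

Theorems 3.5 and 4.4 place the optimal mixing time of P-LMC between $c\mathcal R/\ell^6$ and $C\ell^9\mathcal R$. We have not optimized the logarithms or tracked the dependence on $L$ and $\lambda$. That dependence matters in applications where $L$ grows with $d$.

The iteration lower bound concerns a constant step size, as in the definition of P-LMC. For a varying schedule, Theorem 3.4 restricts only the last step, so decreasing steps may do better. Our hard target also hides its structure at small spatial scales, which Wasserstein distance penalizes less. We do not determine the Wasserstein mixing time for $\alpha<1$.

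# Appendix

## A Additional background

In this appendix the potential is regular and $P_t$ is the semigroup of $X_t$. Integration by parts and strong convexity give $\pi|x-x^*|^2\le d/\lambda$. We also need two known estimates, whose short proofs we recall. The first is the forward–backward decomposition of Lyons and Zheng (1988).

**Lemma A.1.** *If $F:\mathbb R^d\to\mathbb R^d$ is smooth with $\|\nabla F\|_F\le A$, then $\|F(X_t)-F(X_0)\|_{L^q}\le A\sqrt{2qt}$ for all $q\ge2$.*

*Proof.* Apply Itô's formula to $(X_u)_{u\le t}$ and to $(X_{t-u})_{u\le t}$, which have the same law, and subtract. The drift integrals cancel, leaving $F(X_t)-F(X_0)=(\mathcal M_t-\mathcal M_t')/2$. Each of $\mathcal M,\mathcal M'$ is a martingale in its own filtration, and the trace of its quadratic variation grows at rate at most $2A^2$. Itô's formula for $|\mathcal M_t|^q$ gives $\|\mathcal M_t\|_{L^q}^2\le2(q-1)A^2t$, and likewise for $\mathcal M'$. ∎

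The second estimate follows Ledoux (1994).

**Lemma A.2.** *For smooth Lipschitz $f:\mathbb R^d\to\mathbb R$, we have $\mathbb E|f(X_t)-f(X_0)|\le\sqrt{2t}\,\pi|\nabla f|$.*

*Proof.* Convexity of $\bar U$ gives $|\nabla P_ug|\le\|g\|_\infty/\sqrt{2u}$ (Bakry et al., 2014, Theorem 4.7.2). Since

$$\pi[g(f-P_tf)]=\int_0^t\pi\langle\nabla P_ug,\nabla f\rangle\,du,$$

we get $\pi|f-P_tf|\le\sqrt{2t}\,\pi|\nabla f|$.

Apply this bound to $\chi(f-\tau)$, where $\chi$ is a smooth nondecreasing approximation of $\mathbf 1_{(0,\infty)}$, and integrate over $\tau\in\mathbb R$. By Fatou's lemma,

$$\int\pi\big|\mathbf 1_{f>\tau}-P_t\mathbf 1_{f>\tau}\big|\,d\tau\le\sqrt{2t}\,\pi|\nabla f|.$$

The integrand equals $\mathbb E|\mathbf 1_{f(X_t)>\tau}-\mathbf 1_{f(X_0)>\tau}|$, so the left side is $\mathbb E|f(X_t)-f(X_0)|$. ∎

## B Proof of Lemma 3.3

**Choosing the balls.** For $p\in\mathbb R^n$, let

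$$q_p(x)=\frac n2-\frac{|x-p|^2}{2ns^2}.$$

This function is positive exactly on the open ball of radius $ns\le\sqrt n$ about $p$. Its mean over that ball is $n/(n+2)\le1$.

Let $P$ be a Poisson process on $B(0,3\sqrt n)$ with intensity $\rho/\operatorname{vol}B(0,ns)$. Call $y\in B(0,2\sqrt n)$ *good* if:

- **(a)** the shell $S_y=\{p:(n-1)s\le|p-y|\le ns\}$ contains exactly one point of $P$;
- **(b)** $\sum_{p\in P\setminus S_y}\mathbb E_Z\,q_p(y+sZ)_+\le2\rho$.

The shell lies in $B(0,3\sqrt n)$, and its expected number of points is $\rho(1-(1-1/n)^n)\in[\rho/2,\rho]$. The sum in (b) is independent of the points in the shell and has mean at most $\rho$. By Markov's inequality, each $y$ is good with probability at least $\rho e^{-\rho}/4\ge\rho/12$.

A vector $Y\sim\mathcal N(0,(1-s^2)I)$ lies in $B(0,2\sqrt n)$ with probability at least $3/4$. By Fubini's theorem, we can fix a finite set $P$ such that

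$$\mathbb P(Y\text{ is good})\ge\rho/16.\tag{B.1}$$

**Proof of Part (i).** We round off the creases by inf-convolution, as in Lasry and Lions (1986):

$$w_0=\max\{0,\max_{p\in P}q_p\},\qquad w(x)=\min_z\Big\{w_0(z)+\frac{|x-z|^2}{2\rho s^2}\Big\}.$$

The function $w_0$ is $1/s$-Lipschitz and vanishes outside $B(0,4\sqrt n)$. Hence $w$ has the same two properties, and $\max\{0,w_0-\rho/2\}\le w\le w_0$.

The function $w_0(z)+|z|^2/(2ns^2)$ is a maximum of convex functions. The quadratic form

$$\frac{|x-z|^2}{2\rho s^2}+\frac{|x|^2}{ns^2}-\frac{|z|^2}{2ns^2}$$

is nonnegative, because $|z|^2\le2|x|^2+2|x-z|^2$ and $n\ge2\rho$. Their sum is jointly convex in $(x,z)$. Minimizing over $z$ shows that $w+|x|^2/(ns^2)$ is convex.

Also, $w-|x|^2/(2\rho s^2)$ is concave, being an infimum of affine functions. These two curvature bounds imply that $w$ is $C^1$ with a $1/(\rho s^2)$-Lipschitz gradient.

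**Proof of Part (ii).** We detect the creases with a Gaussian-windowed Fourier transform whose direction depends on the location.

Fix a good $y$, and let $p$ be the point of $P$ in its shell. Put

$$u=u(y)=\frac{p-y}{|p-y|},\qquad\beta=\frac{|p-y|}{ns},\qquad t=\frac n2(1-\beta^2)-\frac12,\qquad Z_u=\langle u,Z\rangle.$$

Then $1-1/n\le\beta\le1$, $|t|\le1/2$, and

$$q_p(y+sZ)=t+\beta Z_u-\frac{|Z|^2-n}{2n}.$$

Consequently $\mathbb E|q_p(y+sZ)-(t+Z_u)|\le2/\sqrt n\le2\rho$. Together with (b) and $|w-w_0|\le\rho/2$, this gives

$$\mathbb E\big|w(y+sZ)-(t+Z_u)_+\big|\le5\rho.$$

For $v,v'\ge0$ we have $|e^{-\delta v}-1+\delta v'|\le\delta|v-v'|+\delta^2v'^2/2$. Since $\delta\le\rho$, it follows that

$$\mathbb E\big|e^{-\delta w(y+sZ)}-1+\delta(t+Z_u)_+\big|\le6\delta\rho.\tag{B.2}$$

Let $\varphi$ be the standard normal density. Three integrations by parts give, uniformly for $|t|\le1/2$,

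$$\int_{-t}^\infty(t+z)\varphi(z)e^{i\kappa z}\,dz=-\frac{\varphi(t)e^{-i\kappa t}}{\kappa^2}+O(\kappa^{-3}).$$

As $\varphi(1/2)>0.35$, the modulus is at least $0.3/\kappa^2=30\rho$ for large $\kappa$. By (B.2), the coefficient $\hat w(y)=\mathbb E[e^{-\delta w(y+sZ)}e^{i\kappa Z_u}]$ satisfies

$$|\hat w(y)|\ge30\delta\rho-6\delta\rho-e^{-\kappa^2/2}\ge16\delta\rho.\tag{B.3}$$

For good $y$, set $\chi(y)=\overline{\hat w(y)}/|\hat w(y)|$. For other $y$, set $\chi(y)=0$ and let $u(y)$ be a fixed unit vector. Define

$$\phi(x)=\operatorname{Re}\,\mathbb E\Big[\chi(Y_x)\,e^{i\kappa\langle u(Y_x),\,x-Y_x\rangle/s}\Big],\qquad Y_x=\frac{x+\sigma Z'}{1+\sigma^2}.$$

Clearly $|\phi|\le1$.

Let $X\sim\mathcal N(0,I)$ be independent of $Z'$. Then $Y=Y_X$ has law $\mathcal N(0,(1-s^2)I)$, and $(X-Y)/s$ is a standard Gaussian independent of $Y$. By (B.1) and (B.3),

$$\mathbb E\big[\phi(X)e^{-\delta w(X)}\big]=\mathbb E\big[\mathbf 1_{\{Y\text{ good}\}}|\hat w(Y)|\big]\ge\delta\rho^2.$$

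Dividing by $\mathbb Ee^{-\delta w(X)}\le1$ gives $\pi_1\phi\ge\delta\rho^2$.

Now let $X\sim\mathcal N(z,\sigma^2I)$ instead. Given $Y_X$, the vector $X$ is Gaussian with covariance $\sigma^2I/2$. Its conditional characteristic function at any frequency of norm $\kappa/s$ has modulus $e^{-\kappa^2\sigma^2/(4s^2)}\le e^{-\kappa^2/4}$. Hence $|\mathbb E\phi(X)|\le e^{-\kappa^2/4}$. ∎

## C Omitted results and proofs from Section 4

### C.1 Proof of Lemma 4.1

Lemma A.1 with $F(x)=x$ gives $\mathbb E|\nabla\psi(X_t)-\nabla\psi(X_0)|\le2\sqrt{\eta d}$. It remains to bound the mean of $g=|\nabla U(X_t)-\nabla U(X_0)|$ in two ways. Let $v=\nabla U-\nabla U(x^*)$. The second moment bound in Appendix A gives

$$\|v\|_{L^2(\pi)}\le Cd^{\alpha/2},\qquad\|b\|_{L^2(\pi)}\le C\sqrt d.$$

*First bound.* By convexity and integration by parts,

$$\pi\|\nabla^2U\|_F\le\pi(\operatorname{tr}\nabla^2U)=-\pi\langle v,b\rangle\le CD.$$

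Apply Lemma A.2 to $\langle z,\nabla U\rangle$ and average over a standard Gaussian $z$. This yields $\mathbb Eg\le C\sqrt\eta\,D$.

*Second bound.* Fix $x$ and $y$, and let $V(z)=U(z)-U(x)-\langle\nabla U(x),z-x\rangle\ge0$. A step of length $\tau$ from $y$ in the direction $-\nabla V(y)$ gives

$$0\le V(y)-\tau|\nabla V(y)|+L\tau^{1+\alpha}.$$

By convexity, $V(y)\le\langle v(y)-v(x),y-x\rangle$. Therefore

$$g\le I/\tau+L\tau^\alpha,\qquad\text{where } I=\langle v(X_t)-v(X_0),X_t-X_0\rangle.$$

By reversibility,

$$\mathbb EI=-2\,\mathbb E\langle v(X_0),X_t-X_0\rangle=-2\int_0^t\mathbb E\langle v(X_0),b(X_u)\rangle\,du\le C\eta D.$$

Taking $\tau=(\eta D)^{1/(1+\alpha)}$ gives $\mathbb Eg\le C(\eta D)^{\alpha/(1+\alpha)}$. ∎

### C.2 Proof of Lemma 4.2

Define

$$T(x)=x+\eta\tilde b(x),\qquad Gf(x)=\mathbb Ef(x+\sqrt{2\eta}Z),\qquad Rf=G(f\circ T),\qquad S_j=R^jG.$$

Then $G\tilde Q^j=S_j$ and $\tilde Q^{j+1}f=(S_jf)\circ T$. We first prove two smoothing estimates with no dependence on the dimension.

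**Lemma C.1.** *Let $|f|\le1$ and $(j+1)\eta M\le1$. Then $f_j=S_jf$ satisfies*

$$|\nabla f_j|\le\frac C{\sqrt{(j+1)\eta}},\qquad\|\nabla^2f_j\|_F\le\frac C{(j+1)\eta}.$$

*Proof.* Since $\nabla Gg(x)=\mathbb E[g(x+\sqrt{2\eta}Z)Z]/\sqrt{2\eta}$, Bessel's inequality gives $G(g^2)-(Gg)^2\ge2\eta|\nabla Gg|^2$. Use this with $g=f$ and with $g=f_{i-1}\circ T$, and telescope:

$$S_j(f^2)\ge2\eta\sum_{i=0}^jR^{j-i}|\nabla f_i|^2.$$

By Jensen's inequality, $|\nabla f_i|^2\le(1+\eta M)^2R|\nabla f_{i-1}|^2$. So each summand is at least $e^{-2}|\nabla f_j|^2$. Summing the resulting bound over the coordinates of a bounded vector-valued $F$ gives

$$\|\nabla S_jF\|_F\le\frac{C\sup|F|}{\sqrt{(j+1)\eta}}.\tag{C.1}$$

This includes the first claim. For $j=0$, the second claim follows by splitting $G$ into two Gaussian convolutions of equal variance and applying the same estimate twice.

For $j\ge1$, the chain rule gives $\nabla f_i=R\nabla f_{i-1}+\eta Gg_i$, where $g_i=(\nabla\tilde b)^\top((\nabla f_{i-1})\circ T)$. With $k=\lfloor j/2\rfloor$, we obtain

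$$\nabla f_j=S_{j-k-1}\big((\nabla f_k)\circ T\big)+\eta\sum_{i=k+1}^jS_{j-i}g_i.$$

Here $|\nabla f_k|$ and all $|g_i|/M$ are at most $C/\sqrt{(j+1)\eta}$. Applying (C.1) to each term gives

$$\|\nabla^2f_j\|_F\le\frac C{(j+1)\eta}+CM\le\frac{2C}{(j+1)\eta}.\qquad∎$$

We now prove Lemma 4.2. Throughout, $|f|\le1$. The second inequality follows from Lemma C.1, the bound $|b-\tilde b|\le3M$, and the identity

$$(Q-\tilde Q)\tilde Q^jf(x)=f_j(x+\eta b(x))-f_j(x+\eta\tilde b(x)).$$

For the first inequality, write $\zeta_t=b(X_t)-b(X_0)$ for $t\le\eta$.

*The case $j=0$.* It suffices to consider smooth $f$ with bounded derivatives. Conditionally on $X_0$, apply Itô's formula along $X_t$ to

$$v(t,x)=\mathbb E_Zf\big(x+(\eta-t)b(X_0)+\sqrt{2(\eta-t)}Z\big).$$

Since $|\nabla v(t,\cdot)|\le(\eta-t)^{-1/2}$, Lemma 4.1 gives

$$|\pi f-\pi Qf|=\Big|\int_0^\eta\mathbb E\langle\zeta_t,\nabla v(t,X_t)\rangle\,dt\Big|\le C\sqrt\eta\,\Omega.$$

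*The case $j\ge1$.* Let $q=\log(1/\eta)\ge2$, and let $q'$ be its conjugate exponent. By Lemma A.1,

$$\|\zeta_t\|_{L^2}\le L+2M\sqrt{\eta d}\le C\Omega/\sqrt\eta,\qquad\|\zeta_t\|_{L^q}\le L+M\sqrt{2q\eta d}\le C\sqrt{q/\eta},$$

where the last step uses $\eta^2d\le1$. Interpolating with Lemma 4.1,

$$\|\zeta_t\|_{L^{q'}}\le\|\zeta_t\|_{L^1}^{1-2/q}\|\zeta_t\|_{L^2}^{2/q}\le C\Omega\,\eta^{-1/q}=Ce\,\Omega.$$

Thus $J=\int_0^\eta\zeta_t\,dt$ satisfies $\|J\|_{L^{q'}}\le C\eta\Omega$ and $\|J\|_{L^q}\le C\sqrt{q\eta}$. Note that $X_\eta-J$ has law $\pi Q$.

Let $g=\tilde Q^jf=f_{j-1}\circ T$ and $F=(\nabla f_{j-1})\circ T$. By Lemma C.1, with $A=C/(j\eta)$,

$$\|\nabla F\|_F\le A,\qquad|\nabla g-F|\le CM\sqrt{\eta/j}\le A\sqrt\eta.$$

Integrating $\nabla g$ along the segment from $X_\eta$ to $X_\eta-J$ gives

$$\big|(\pi Q-\pi)g+\mathbb E\langle J,F(X_\eta)\rangle\big|\le A\,\mathbb E\big[|J|(\sqrt\eta+|J|)\big]\le CA\eta\Omega\sqrt{q\eta}.$$

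The pair $(X_0,X_t)$ is exchangeable, so $\mathbb E\langle\zeta_t,F(X_0)+F(X_t)\rangle=0$. Hölder's inequality and Lemma A.1 now give

$$|\mathbb E\langle\zeta_t,F(X_\eta)\rangle|=\Big|\mathbb E\Big\langle\zeta_t,\,F(X_\eta)-\frac{F(X_0)+F(X_t)}2\Big\rangle\Big|\le C\Omega A\sqrt{q\eta}.$$

Integrating over $t\in[0,\eta]$ and combining the last two displays,

$$|(\pi Q-\pi)g|\le CA\eta\Omega\sqrt{q\eta}\le C\sqrt q\,\mathcal E(\eta)/j.\qquad∎$$

### C.3 Proof of Lemma 4.3

Strong convexity and the bound $|b(x)-b(y)|\le L+M|x-y|$ give, for $\eta\le\lambda/(2M^2)$,

$$|x+\eta b(x)-y-\eta b(y)|^2\le(1-\lambda\eta)|x-y|^2+2L^2\eta^2.\tag{C.2}$$

Apply this with $y=x^*$ and the zero subgradient of $\bar U$ there. It shows that $\mathbb E|y_k-x^*|^2\le Cd$ for all $k$, whether the chain starts from $0$ or from $\pi$.

Now start two chains in $B(x^*,d/\varepsilon)$ and drive them with the same noise. By (C.2), if $\eta\le\lambda/(4L^2)$, they are within distance one after $C\ell/\eta$ steps.

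For $|x-y|\le1$, we use a shift of the path, in the spirit of Arnaudon et al. (2006). Let $n=\lceil1/\eta\rceil$, and let $x_k$ be the chain started at $x$. The path

$$x_k'=x_k+(1-k/n)(y-x)$$

starts at $y$ and ends at $x_n$. At each step, its conditional mean differs from that of an LMC step from $x'_k$ by at most $(M+1)\eta$. Hence

$$\mathrm{KL}(\delta_xQ^n\,|\,\delta_yQ^n)\le n\eta(M+1)^2/4\le(M+1)^2/2.$$

The Bretagnolle–Huber inequality $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$ gives $\|\delta_xQ^n-\delta_yQ^n\|_{\rm TV}\le1-c$.

Two chains started in $B(x^*,d/\varepsilon)$ can therefore be coupled to agree at the end of a block of $\lceil C\ell/\eta\rceil$ steps, with probability at least $c$. Couple the chains from $0$ and from $\pi$ in this way, block by block, and keep them together once they agree. Let $u_j$ be the probability that they differ after $j$ blocks. The second moment bound and Markov's inequality give

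$$u_{j+1}\le(1-c)u_j+C\varepsilon^2.$$

After $C\ell$ blocks we have $u_j\le\varepsilon/2$, provided $\varepsilon_0$ is small enough. ∎
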